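# An Exact Addition Rule for Extremum Principles of Berliocchi–Lasry Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi_0,\dots,\psi_m$ be lower semicontinuous functions on a compact convex subset of a locally convex Hausdorff space. Suppose that, on every nonempty compact convex subset, $\psi_i$ attains its minimum at a convex combination of at most $k_i$ extreme points of that subset. We prove that the problem of minimizing $\psi_0$ subject to $\psi_1,\dots,\psi_m\le0$, if its value is finite, has an optimal solution which is a convex combination of at most $k_0+\dots+k_m+1$ extreme points. If $m=0$ or some $k_i=1$, the best bound is $k_0+\dots+k_m$. For every other choice of the $k_i$ the additional point is needed, even for Lipschitz functions on a simplex. An application to linear control systems with worst-case concave functionals is given in the last section.

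## 1. Introduction

The theorems of Dubins [6] and of Berliocchi and Lasry [3] say that each affine constraint on a compact convex set costs one extreme point. Balder [1] based an existence theory for nonconvex optimal control on this fact. Balder and Dinh [2] then considered the problem

$$(P):\quad \text{minimize }\psi_0(x)\ \text{ over all } x\in K \text{ satisfying }\ \psi_i(x)\le0,\ i=1,\dots,m,$$

for functions $\psi_i=\phi_i+g_i\circ L_i$, with $\phi_i$ concave and $L_i:K\to\mathbb R^q$ affine. Under semicontinuity and subdifferentiability assumptions, they found an optimal solution which is a convex combination of at most $(m+1)(2q+1)+1$ extreme points of $K$.

Each of these functions obeys an extremum principle of its own: with no constraints, $q+1$ extreme points suffice. We ask whether this property alone gives a principle for $(P)$. Suppose we know only that the lower semicontinuous (l.s.c.) function $\psi_i$ attains its minimum on every nonempty compact convex subset at a convex combination of at most $k_i$ extreme points of that subset. How many extreme points does $(P)$ need, when its value is finite? We prove that the exact worst-case answer is

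$$N(k_0,\dots,k_m)=\begin{cases}k_0+\dots+k_m+1 & \text{if } m\ge1 \text{ and all } k_i\ge2,\\ k_0+\dots+k_m&\text{otherwise.}\end{cases}\tag{1}$$

Thus extremum principles can always be combined, but they are not quite additive. For instance, two functions may each be minimized on an edge of every polytope, while $(P)$ needs all five vertices of a four-dimensional simplex. The additional point is paid at most once, whatever the number of constraints. It disappears as soon as one function is quasiconcave or has the form used in [2].

The earlier results known to us prescribe the structure of the functions. Affine constraints are treated in great generality by Weis and Shirokov [15] and by Piunovskiy and Zhang [11], and reverse convex constraints by Hillestad and Jacobsen [7] and by Chen et al. [4].

The closest work for our upper bound comes from complex analysis. Słodkowski [12, 13] proved addition theorems for $q$-plurisubharmonic functions and local maximum sets, and Pawlaschyk [10] developed the real analogue for functions on $\mathbb R^n$. Lemma 1 below is a real form of Słodkowski's count of eigenvalues, and that idea is his. The function classes in those papers are stable under affine perturbations, and for such classes the additional point does not occur. Our contribution is the principle under the weaker hypothesis above, in locally convex spaces, together with the constructions in Sec. 4 which determine its exact constant.

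Throughout, $K$ is a nonempty compact convex subset of a locally convex Hausdorff space. A *$k$-body* is a compact convex set $T$ of dimension $k$. Its relative boundary is $\partial T$, and a *chord* of $T$ is a segment with endpoints in $\partial T$. For $x\in K$, let $V_x$ be the linear space of all $v$ such that $x\pm\epsilon v\in K$ for some $\epsilon>0$, and put $d(x):=\dim V_x$. The smallest face of $K$ containing $x$ is $K\cap(x+V_x)$ (see [15]). If $d(x)<\infty$, this face is a $d(x)$-body, so $x$ is a convex combination of at most $d(x)+1$ extreme points of $K$. Points $y$ of its relative boundary satisfy $d(y)<d(x)$.

Our analytic tool is the theorem on sums. A symmetric matrix $M$ is called an *upper Hessian* of a function $u$ on $O\subset\mathbb R^d$ if, for some $y\in O$ and $p\in\mathbb R^d$,

$$u(z)\le u(y)+\langle p,z-y\rangle+\tfrac12\langle M(z-y),z-y\rangle+o(|z-y|^2)\quad\text{as } z\to y \text{ in } O.\tag{2}$$

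**Theorem 1.** [5, Theorem 3.2] *Let $O_0,\dots,O_m\subset\mathbb R^d$ be locally compact, let $u_i:O_i\to\mathbb R$ be upper semicontinuous, and let $\varphi\in C^2((\mathbb R^d)^{m+1})$. Suppose that $\sum_i u_i(y_i)-\varphi(y_0,\dots,y_m)$ attains its maximum over $\prod_i O_i$ at $\hat y$, and set $A:=D^2\varphi(\hat y)$. Then for each $\eta>0$ there are matrices $M_i$, each a limit of upper Hessians of $u_i$, such that $\operatorname{diag}(M_0,\dots,M_m)\le A+\eta A^2$.*

## 2. The Berliocchi–Lasry Theorem for Functions of Finite Order

Let $\psi:K\to(-\infty,\infty]$ be l.s.c. and let $k\ge1$. We say that $\psi$ has

- *order $k$* if, on every $k$-simplex $T\subset K$, it attains its minimum at a point of $\partial T$;
- *facial order $k$* if the same holds for every $k$-body $T\subset K$;
- *stable order $k$* if $\psi+\ell$ has order $k$ for every continuous linear functional $\ell$.

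The number $k$ need not be minimal. Remark 1 will show that having order $k$ is equivalent to the hypothesis in Sec. 1. The functions of order 1 are the l.s.c. quasiconcave functions. Here are further examples.

*Example 1.* Let $\psi=\phi+g\circ L$, where $\phi$ is l.s.c. concave, $L:K\to\mathbb R^q$ is continuous affine, and $g$ is l.s.c. on $L(K)$. Each point of a $(q+1)$-body lies on a chord along which $L$ is constant. Hence $\psi$ has both stable and facial order $q+1$.

*Example 2.* Let $\psi$ be continuous and, on the relative interior of every $(q+1)$-simplex in $K$, of class $C^2$ with a nowhere positive definite Hessian. Then $\psi$ has stable order $q+1$. Otherwise some function $\psi+\ell-\epsilon|\cdot|^2$, $\epsilon>0$, would have an interior minimum on such a simplex, and the Hessian of $\psi$ would be positive definite there.

*Example 3.* Let $\Lambda\subset\mathbb R^q$ be nonempty and convex. Let $\phi:K\times\Lambda\to(-\infty,\infty]$ be l.s.c. and quasiconcave in $x$, and quasiconcave in $a$. Then $\psi(x):=\sup_{a\in\Lambda}\phi(x,a)$ has order $q+1$.

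Indeed, let $T$ be a $(q+1)$-simplex with $\psi>c$ on $\partial T$, and let $x\in T\setminus\partial T$. A partition of unity gives a continuous map $\sigma:\partial T\to\Lambda$ with $\phi(y,\sigma(y))>c$ for all $y$. By the Borsuk–Ulam theorem, $\sigma$ takes the same value $a$ at both ends of some chord through $x$. Thus $\psi(x)\ge\phi(x,a)>c$.

**Lemma 1.** *Let $D\subset K$ be a $d$-body, let $h:D\to\mathbb R$ have stable order $k$, and let $\psi_1,\dots,\psi_m$ have orders $k_1,\dots,k_m$. Suppose that $G:=\{y\in D\mid\psi_i(y)\le0,\ i=1,\dots,m\}$ is nonempty and that $d\ge k+k_1+\dots+k_m$. Then $h$ attains its minimum over $G$ at a point of $\partial D$.*

*Proof.* Identify the affine hull of $D$ with $\mathbb R^d$, and suppose the assertion is false. By lower semicontinuity, $\min_Gh<\inf_{G\cap\partial D}h$. Hence, for a small $\epsilon>0$, all minimizers of $h-\frac\epsilon2|\cdot|^2$ over $G$ lie in $\operatorname{int}D$. Put $F_0:=D$, $F_i:=\{y\in D\mid\psi_i(y)\le0\}$ for $i\ge1$, and

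$$\varphi_\alpha(y_0,\dots,y_m):=-\frac\epsilon2|y_0|^2+\frac\alpha2\sum_{i=1}^m|y_i-y_0|^2 .$$

The function $h(y_0)+\varphi_\alpha$ has a minimizer on $\prod_iF_i$. Its minimum is at most $\min_G(h-\frac\epsilon2|\cdot|^2)$, and $h$ is bounded below. So every cluster point of these minimizers, as $\alpha\to\infty$, has the form $(y,\dots,y)$, where $y$ minimizes $h-\frac\epsilon2|\cdot|^2$ over $G$. We can therefore fix $\alpha$ such that all components of a minimizer lie in $\operatorname{int}D$.

Apply Theorem 1 with $O_i=F_i\cap\operatorname{int}D$, $u_0=-h$, $u_i=0$ for $i\ge1$, $\varphi=\varphi_\alpha$ and $\eta=1/(2\epsilon)$. Since $A(v,\dots,v)=(-\epsilon v,0,\dots,0)$, we obtain

$$\sum_{i=0}^m\langle M_iv,v\rangle\le-\frac\epsilon2|v|^2\quad\text{for all } v\in\mathbb R^d.\tag{3}$$

An upper Hessian $M$ of $u_0$ has at most $k-1$ negative eigenvalues. For if $M$ were negative definite on a $k$-dimensional subspace $W$, then by (2) the function $h+\langle p,\cdot\rangle$ would have a strict local minimum on $y+W$ at $y$. A small $k$-simplex about $y$ would contradict the stable order of $h$.

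For $i\ge1$, an upper Hessian $M$ of $u_i$ has at most $k_i$ negative eigenvalues. Otherwise $M$ is negative definite on a $k_i$-dimensional subspace $W$ orthogonal to $p$. By (2), $y$ is then an isolated point of $F_i\cap(y+W)$. Hence $\psi_i>0\ge\psi_i(y)$ on the boundary of a small $k_i$-simplex about $y$, contrary to the order of $\psi_i$.

These bounds persist in the limit. Thus $M_0,\dots,M_m$ are all positive semidefinite on a common subspace of codimension at most $k-1+k_1+\dots+k_m<d$. This contradicts (3). ■

For l.s.c. affine functions, the next result is the Berliocchi–Lasry theorem.

**Theorem 2.** *Let $\psi_1,\dots,\psi_m$ have orders $k_1,\dots,k_m$, and set $G:=\{x\in K\mid\psi_i(x)\le0,\ i=1,\dots,m\}$. Then each extreme point $x$ of $\overline{\operatorname{conv}}\,G$ belongs to $G$ and satisfies $d(x)\le k_1+\dots+k_m$.*

*Proof.* Since $G$ is compact, $x\in G$ by Milman's theorem. If the bound fails, then $x$ lies in the relative interior of a simplex $D\subset K$ of dimension $1+k_1+\dots+k_m$. As $x$ is extreme and $x\notin\partial D$, it does not belong to the compact set $\operatorname{conv}(G\cap\partial D)$. Hence there is an affine function $h$ on $D$ with $h>h(x)$ on $G\cap\partial D$. Affine functions have stable order 1, so this contradicts Lemma 1. ■

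## 3. Extremum Principles

**Theorem 3.** *Let $\psi_0,\dots,\psi_m$ have orders $k_0,\dots,k_m$, put $n:=k_0+\dots+k_m$, and suppose $\inf(P)<+\infty$.*

(i) *Problem $(P)$ has an optimal solution $x$ with $d(x)\le n$. It is a convex combination of at most $n+1$ extreme points of $K$.*

(ii) *Suppose that, for some $j$, either $k_j=1$ or $\psi_j$ has stable order $k_j$. Then $(P)$ has an optimal solution $x$ with $d(x)\le n-1$. It is a convex combination of at most $n$ extreme points of $K$.*

(iii) *If $m=0$, some optimal solution is a convex combination of at most $n$ extreme points of $K$. If moreover $\psi_0$ has facial order $k_0$, some optimal solution $x$ has $d(x)\le n-1$.*

*Proof.* The infimum is attained, and after adding a constant to $\psi_0$ we may assume that it is $0$. The set of optimal solutions is then

$$S:=\{x\in K\mid\psi_i(x)\le0,\ i=0,\dots,m\}.$$

By the Krein–Milman theorem, $\overline{\operatorname{conv}}\,S$ has an extreme point $x$. Theorem 2 gives (i). In the rest of the proof we may assume $d(x)=n$. Let $D$ be the smallest face of $K$ containing $x$.

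For (ii), it is enough to show that $S$ meets $\partial D$. Suppose it does not, and set $G:=\{y\in D\mid\psi_i(y)\le0,\ i\ne j\}$. Then $\psi_j\ge c$ on $G\cap\partial D$ for some real $c>0$.

If $\psi_j$ has stable order $k_j$, so does the real-valued function $h:=\min(\psi_j,c)$. If $k_j=1$, quasiconcavity gives $x\notin\operatorname{conv}(G\cap\partial D)$, and we let $h$ be a separating affine function. In both cases $h$ has stable order $k_j$ and $h>h(x)$ on $G\cap\partial D$. This contradicts Lemma 1.

For (iii), $x$ lies in a simplex $T$ of dimension at most $n=k_0$ whose vertices are extreme points of $K$. If $\dim T=n$, then $\psi_0$ also has a minimizer in $\partial T$. Under the assumption of facial order, it has a minimizer in $\partial D$. ■

*Remark 1.* An l.s.c. function has order $k$ if and only if, on every nonempty compact convex $K'\subset K$, it attains its minimum at a convex combination of at most $k$ extreme points of $K'$. One implication is (iii) applied to $K'$, the case of an infinite minimum being trivial. For the other, take $K'$ to be a $k$-simplex.

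**Corollary 1.** *Let $\psi_i=\phi_i+g_i\circ L_i$ be as in Example 1, with $L_i:K\to\mathbb R^q$, and suppose $\inf(P)<+\infty$. Then $(P)$ has an optimal solution which is a convex combination of at most $(m+1)(q+1)$ extreme points of $K$.*

This lowers the bound of [2, Theorem 4] and requires no subdifferentiability. It is best possible by Theorem 4(i) below.

## 4. Sharpness of the Principles

### 4.1. Statement of the Results

**Theorem 4.** *Let $k_0,\dots,k_m\ge1$ and $n:=k_0+\dots+k_m$.*

(i) *On an $(n-1)$-simplex there are continuous functions $\psi_i$, of the form in Example 1 with $q=k_i-1$, such that the barycenter is the only optimal solution of $(P)$.*

(ii) *If $m\ge1$ and all $k_i\ge2$, there are Lipschitz functions $\psi_i$ of order $k_i$ on an $n$-simplex $K$ such that $\inf(P)=0$ and all optimal solutions lie in the interior of $K$.*

(iii) *If $m\ge1$ and all $k_i\ge2$, there are l.s.c. functions $\psi_i$ of facial order $k_i$ on an $n$-body $K$ with the same two properties.*

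Theorems 3 and 4 answer our question. They also answer its variant for dimensions of faces.

**Corollary 2.** *Consider all problems $(P)$ of finite value in which $\psi_i$ has order $k_i$. The least number of extreme points that always suffices to represent some optimal solution is $N(k_0,\dots,k_m)$, as given in (1). If each $\psi_i$ has facial order $k_i$, the least $d$ such that some optimal solution always lies in a face of dimension at most $d$ is $N(k_0,\dots,k_m)-1$.*

*Proof of Theorem 4(i).* Let $K=\{x\in\mathbb R^n_+\mid\sum_jx_j=1\}$, and partition the indices into sets $J_i$ of size $k_i$. Put

$$\psi_i(x):=\max_{j\in J_i}(1/n-x_j).$$

For fixed $l\in J_i$, this is $1/n-x_l$ plus a function of the $k_i-1$ differences $x_l-x_j$. The barycenter is the only point at which all $\psi_i\le0$. ■

### 4.2. A Construction in Three Dimensions

Let $3\le s\le\infty$. By an *$s$-gon* we mean a convex polygon with at most $s$ sides if $s$ is finite, and any 2-body if $s=\infty$. A set is *$s$-filled* if it contains every $s$-gon whose boundary it contains. This is a variant of two-convexity (see [9]). We use three facts.

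(F1) Convex sets are $s$-filled, and so are intersections and affine preimages of $s$-filled sets. For preimages, note that an affine map which is not injective on a 2-body $Q$ maps $\partial Q$ onto the image of $Q$.

(F2) A disjoint union of $s$-filled sets, all open relative to one convex set, is $s$-filled. This holds because $\partial Q$ is connected.

(F3) If two relatively open convex subsets of a 2-body $Q$ cover $\partial Q$, then they cover $Q$. Indeed, when two open sets cover a circle, one of them contains an antipodal pair. So each interior point of $Q$ lies on a chord with both ends in one of the two sets.

**Lemma 2.** *For each $s$ there are a closed convex set $D\subset\mathbb R^3$, sets $C\subset N$ open relative to $D$, and a closed set $E\subset N$ such that*

(a) *$N$ and $D\setminus E$ are $s$-filled;*

(b) *every segment in $N$ with endpoints in $C$ lies in $C$;*

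(c) *$Z:=E\setminus C$ is a nonempty compact subset of $\operatorname{int}D$.*

*For finite $s$ one can take $D=\mathbb R^3$.*

The set $Z$ will be the waist of an hourglass surface, and $N$ a thin neighborhood of $E$.

*Proof.* Use coordinates $(x_1,x_2,t)$, put $\rho:=(x_1^2+x_2^2)^{1/2}$, and call $\{\rho=0\}$ the axis. Let $\gamma:=0$ if $s$ is finite. If $s=\infty$, let $\gamma:=(x_1^2-x_2^2)/(6\rho)$, extended by $0$ on the axis. Define

$$\tau:=t-\gamma,\qquad\omega:=\rho-|\tau|.$$

The functions $\rho+c\tau$ are convex for $|c|\le2$. This is clear for $\gamma=0$. Otherwise $\rho-c\gamma=\rho f(\theta)$ in polar coordinates, where $f+f''=1+\frac c2\cos2\theta\ge0$. We note two properties of $\omega$.

(A) *The set $\{\omega<b\}$ is $\infty$-filled.* It is the union of the open convex sets $\{\rho\pm\tau<b\}$, so (F3) applies.

(B) *If a 2-body $Q$ misses the axis and $\omega>a$ on $\partial Q$, then $\omega>a$ on $Q$.* Each point of $Q$ lies on a chord contained in a half-plane bounded by the axis. On such a half-plane $\rho$ and $\tau$ are affine, so $\omega$ is concave.

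*The case of finite $s$.* Put $\kappa:=\cos(\pi/(s+2))$. We claim that $\{a<\omega<b\}$ is $s$-filled whenever $0<\kappa b\le a<b$. By (A) and (B), it suffices to show that an $s$-gon $Q$ with boundary in this set misses the axis.

Suppose that $Q$ meets the axis. Since $\partial Q$ does not, $Q$ projects onto a polygon with the origin of the $(x_1,x_2)$-plane in its interior. Cutting at $t=0$ divides $\partial Q$ into at most $s+2$ segments, on each of which $|t|$ is affine. The projection of one of them, say $[p_1,p_2]$, subtends an angle $\theta\in[2\pi/(s+2),\pi)$ at the origin. Take the convex combination $p=\lambda_1p_1+\lambda_2p_2$ with $\lambda_1\rho(p_1)=\lambda_2\rho(p_2)$. Then

$$\rho(p)=\big(\lambda_1\rho(p_1)+\lambda_2\rho(p_2)\big)\cos\frac\theta2<\kappa\,(b+|t(p)|)\le a+|t(p)|.$$

This contradicts $\omega(p)>a$ and proves the claim.

Choose an integer $R\ge2$ with $R/(R+1)\ge\kappa$. For integers $j\ge R$ let $N_j:=\{|\omega-j|<1/10\}$, and set

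$$E:=\bigcup_{j\ge R}\{\omega=j\},\qquad N:=\bigcup_{j\ge R}N_j,\qquad C:=N\setminus\big(N_R\cap\{|t|\le2\}\big).$$

Property (a) follows from the claim, (A) and (F2). Since $Z=\{\rho=R+|t|,\ |t|\le2\}$, property (c) holds.

A segment in $N$ lies in a single $N_j$. So (b) can fail only if a segment in $N_R$ runs from $t<-2$ to $t>2$. Along such a segment, $P(t):=\rho^2-R^2-t^2$ is a polynomial of degree at most 2, and

$$\big|P(t)-2R|t|\big|=\big|\rho^2-(R+|t|)^2\big|<\frac{2R+5}{10}\quad\text{for }|t|\le2.$$

The third difference $P(2)-3P(1)+3P(0)-P(-1)$ is zero, while the same difference for $2R|t|$ is $-4R$. Hence $4R<8(2R+5)/10$, which is false for $R\ge2$.

*The case $s=\infty$.* Let $D:=\{\rho\le1.1,\ |t|\le1\}$. For $0<\delta\le0.01$, set

$$E:=D\cap\{\omega=1\},\qquad N:=D\cap\{|\omega-1|<\delta\},\qquad C_\pm:=N\cap\{\rho\mp2\tau<0.95\},$$

and $C:=C_+\cup C_-$. Then $Z=\{\rho=1+|\tau|,\ |\tau|\le0.05\}$, which gives (c).

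On $D\cap\{\omega>0.99\}$ we have $|\tau|<0.11<\rho/6$. So on this set $t>0$ where $x_2=0$, and $t<0$ where $x_1=0$. Let $Q$ be a 2-body with boundary in this set. A point of $Q$ on the axis would lie on a chord in the plane $x_2=0$ and on a chord in the plane $x_1=0$. It would then have both $t>0$ and $t<0$. Hence $Q$ misses the axis. By (B), $D\cap\{\omega>a\}$ is $\infty$-filled for every $a\ge0.99$. Together with (A), (F1) and (F2), this gives (a).

The functions $\rho\mp2\tau$ are convex, so (b) can fail only if a segment in $N$ joins $C_+$ to $C_-$. Suppose this happens for arbitrarily small $\delta$. By compactness there is a segment in $E$ from a point with $\tau\ge0.05$ to a point with $\tau\le-0.05$. This segment misses the axis, so $\rho-\tau$ is real-analytic along it. But $\rho-\tau$ equals $1$ near the first endpoint and exceeds $1$ at the second, which is impossible. Thus (b) holds for some $\delta$. ■

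### 4.3. Proof of Theorem 4(ii) and (iii)

Take $s=1+\max_ik_i$ for (ii) and $s=\infty$ for (iii). Let $D,E,N,C,Z$ be given by Lemma 2.

We first construct a closed convex set $D'\subset\mathbb R^{2m+2}$ and relatively open $s$-filled subsets $U_0,\dots,U_m$ such that $Z':=D'\setminus\bigcup_iU_i$ is a nonempty compact subset of $\operatorname{int}D'$.

For $m=1$, let $D':=D\times\mathbb R$ and

$$U_0:=\big(N\times(\mathbb R\setminus\{0\})\big)\cup(C\times\mathbb R),\qquad U_1:=(D\setminus E)\times\mathbb R.$$

Then $Z'=Z\times\{0\}$, and $U_1$ is $s$-filled. If $Q$ is an $s$-gon with $\partial Q\subset U_0$, then $Q\subset N\times\mathbb R$ by (a). A point of $Q$ with last coordinate $0$ lies on a chord in $N\times\{0\}$. The endpoints of this chord lie in $C\times\{0\}$, and by (b) so does the whole chord. Hence $Q\subset U_0$.

For $m=2$, let $D':=D\times D$ and

$$U_0:=(C\times N)\cup(N\times C),\qquad U_1:=(D\setminus E)\times D,\qquad U_2:=D\times(D\setminus E).$$

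Then $Z'=Z\times Z$, and $U_1,U_2$ are $s$-filled. If $Q$ is an $s$-gon with $\partial Q\subset U_0$, then $Q\subset N\times N$. By (b), the sets $Q\cap(C\times N)$ and $Q\cap(N\times C)$ are convex. So $Q\subset U_0$ by (F3).

For larger $m$, divide the $m+1$ indices into pairs and at most one triple. Take the product of the corresponding sets $D'$ and the preimages of the $U_i$ under the projections. By (F1) these have the required properties.

Now set

$$D'':=D'\times\mathbb R^{k_0-2}\times\dots\times\mathbb R^{k_m-2}\subset\mathbb R^n,$$

$$F_i:=\{(y,w_0,\dots,w_m)\in D''\mid y\notin U_i,\ w_i=0\}.$$

The sets $F_i$ are closed. Their intersection is $Z'\times\{0\}$, a nonempty compact subset of $\operatorname{int}D''$.

Let $T\subset D''$ be a $k_i$-simplex in case (ii), or a $k_i$-body in case (iii). We show that

$$T\cap F_i\ne\emptyset\quad\text{implies}\quad\partial T\cap F_i\neq\emptyset.\tag{4}$$

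Let $z\in F_i$ lie in the relative interior of $T$. The affine hull of $T$ contains a plane through $z$ on which $w_i=0$. This plane cuts $T$ in an $s$-gon $Q$ with $\partial Q\subset\partial T$. The set $\{y\in U_i\}$ is $s$-filled and does not contain $z$, so it does not contain $\partial Q$. Any point of $\partial Q$ outside it belongs to $F_i$, which proves (4).

In case (ii) we have $D''=\mathbb R^n$, and we put $\psi_i:=\operatorname{dist}(\cdot,F_i)$. Let $x$ be a point of a $k_i$-simplex $T$, and let $z\in F_i$ be nearest to $x$. Applying (4) to $T+(z-x)$ gives a point of $\partial T$ at which $\psi_i\le\psi_i(x)$. So $\psi_i$ has order $k_i$. Take for $K$ any $n$-simplex containing $\bigcap_iF_i$ in its interior.

In case (iii), let $\psi_i$ be $0$ on $F_i$ and $1$ elsewhere. By (4) it has facial order $k_i$. Take for $K$ the intersection of $D''$ with a large closed ball.

In both cases $\inf(P)=0$, and the set of optimal solutions is $\bigcap_iF_i\subset\operatorname{int}K$. ■

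## 5. Application: Nonconvex Control with Worst-Case Functionals

Let $I:=[0,1]$ and let $\Gamma$ be a nonempty compact subset of a Euclidean space. For a measurable control $u:I\to\Gamma$, let $y_u:I\to\mathbb R^r$ solve

$$\dot y(t)=B(t)y(t)+b(t,u(t)),\qquad y(0)=0.$$

Given nonempty convex sets $\Lambda_i\subset\mathbb R^{q_i}$, define

$$J_i(u):=\sup_{a\in\Lambda_i}\Big\{\int_If_i(t,u(t),a)\,dt+c_i(y_u,a)\Big\},\qquad i=0,\dots,m.$$

Problem $(Q)$ is to minimize $J_0(u)$ subject to $J_i(u)\le0$, $i=1,\dots,m$. We make the following assumptions.

(H1) The matrix function $B$ is integrable. The functions $b$ and $f_i(\cdot,\cdot,a)$, $a\in\Lambda_i$, are measurable in $t$ and continuous in the control. Each is bounded in norm by an integrable function of $t$.

(H2) The functions $f_i$ are concave in $a$. The functions $c_i:C(I,\mathbb R^r)\times\Lambda_i\to\mathbb R$ are l.s.c. and concave in $y$, and separately concave in $a$.

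No convexity in the control is assumed. For example, given a continuous path $z$, one may impose the continuum of reverse convex constraints $\int_Ie^{at}|y_u(t)-z(t)|^2dt\ge1$, with $a$ ranging over an interval.

**Theorem 5.** *Suppose that* (H1) *and* (H2) *hold and that $\inf(Q)<+\infty$. Then $(Q)$ has an optimal control.*

*Proof.* The set $\mathcal R$ of relaxed controls with values in the probability measures on $\Gamma$ is convex and weak star compact. Its extreme points are the ordinary controls (see [2, 14]). By (H1), the relaxed trajectory and the relaxed integrals are continuous affine functions on $\mathcal R$. By (H2) and Example 3, the extension of $J_i$ to $\mathcal R$ has order $q_i+1$. Theorem 3(i) gives an optimal relaxed control $\delta$ with $d(\delta)<\infty$.

We finish with the argument of Lindenstrauss [8]. Suppose that $\delta\pm\nu\in\mathcal R$ for some $\nu\ne0$. Split $\{t\mid\nu(t)\ne0\}$ into infinitely many sets $I_j$ of positive measure. Then $\delta\pm1_{I_j}\nu\in\mathcal R$ for all $j$, so $d(\delta)=\infty$, a contradiction. Hence $\delta$ is an extreme point of $\mathcal R$. It is therefore an ordinary control, and it is optimal for $(Q)$. ■
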